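# EXACT GAUSSIAN DIFFERENTIAL PRIVACY VIA SHUFFLING: A CHARACTERIZATION AND THE OPTIMAL ERROR OF SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The shuffled model of differential privacy lies between the local and centralized models. We determine when shuffling one message per user satisfies $\mu$-Gaussian differential privacy (GDP) exactly, with no failure probability. For every local randomizer and every number $n$ of users, an explicit functional of the local trade-off function gives the best $\mu$ up to an absolute constant factor, throughout the range $\mu\le1$. We then find the optimal mean squared error of sums among all single-message $\mu$-GDP protocols. For Boolean sums it is $(1+o(1))\log^2 n/(2\mu^2)$, whereas a trusted curator achieves $1/\mu^2$. For real sums it is $\Theta(n^{1/3}\mu^{-4/3})$, with no logarithm. Both rates follow from one packing formula, valid for every compact input set in fixed dimension. All results also hold for concentrated differential privacy.

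## 1 INTRODUCTION

The accuracy available under differential privacy (Dwork et al., 2006) depends on whom the users trust. In the centralized model a curator holds the data and can release a sum of $n$ bounded numbers with constant error. In the local model every report must be private on its own, and the mean squared error (MSE) is of order $n$.

The *shuffled model* (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) permutes the reports before the analyzer sees them. Much is known about its $(\epsilon,\delta)$ guarantees. Feldman et al. (2021) obtained order-optimal amplification for purely private randomizers. With one message per user, constant $\epsilon$ and inverse polynomial $\delta$, Boolean sums have optimal MSE of order $\log n$ (Cheu et al., 2019; Ghazi et al., 2020). Up to logarithms, real sums have MSE $n^{1/3}$ (Balle et al., 2019), and sums in fixed dimension $d$ have MSE $n^{d/(d+2)}$ (Asi et al., 2024).

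Gaussian differential privacy (Dong et al., 2019) constrains the entire trade-off between type I and type II errors, and it composes without loss. Chen & Long proposed obtaining it by shuffling and studied the two summation protocols of Cheu et al. (2019). Their trade-off curve, however, stays bounded away from $1$ as the type I error tends to $0$, so the maximum that defines their GDP parameter is infinite. Two questions remain. Which randomizers give GDP after shuffling, and how accurate can they be?

Most later analyses do not address these questions. Wang et al. (2023) give $f$-DP bounds for purely private randomizers. Shvets (2026a) and Takagi & Liew (2026) derive Gaussian approximations for a fixed randomizer, whereas exact GDP also constrains arbitrarily rare events. Shvets (2026b) studies Poisson limits and the optimality of randomized response for counting.

The closest result is the Rényi bound of Feldman et al. (2023). It implies that shuffled $\epsilon_0$-DP reports satisfy concentrated differential privacy with parameter $O(\epsilon_0^2e^{\epsilon_0}/n)$. This leads to MSE $O(\log^2n/\mu^2)$ for Boolean sums and $O(n^{1/3}(\log n/\mu)^{4/3})$ for real sums. We know of no earlier result showing whether either logarithm is necessary.

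We answer both questions for single-message protocols. Theorem 1 is an amplification theorem for $f$-DP with a converse for each individual randomizer. Theorem 2 shows that the logarithm is necessary for Boolean sums and gives the sharp constant. Theorem 3 determines the error for every compact input set, and a new multiscale protocol removes the logarithm for real sums.

Section 2 contains definitions, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 PRELIMINARIES

Datasets are *neighboring* if they differ in one entry. A *test* is a measurable function $\psi$ with values in $[0,1]$, and $P\psi$ is its mean under $P$. Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$. Their values may change between lines.

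**Definition 2.1** (Dong et al., 2019). *The trade-off function of $P,Q$ is $T(P,Q)(\alpha)=\inf\{1-Q\psi:P\psi\le\alpha\}$. A mechanism $M$ is $f$-DP if $T(M(X),M(X'))\ge f$ for all neighbors $X,X'$. It is $\mu$-GDP if this holds for $f=G_\mu$, where*
$$G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu).$$

**Definition 2.2** (Bun & Steinke, 2016). *A mechanism is $\mu^2/2$-zCDP if its Rényi divergences satisfy $D_t(M(X)\|M(X'))\le t\mu^2/2$ for all $t>1$ and all neighbors.*

**Fact 2.3** (Balle & Wang, 2018; Dong et al., 2019).

1. *$T(P,Q)\ge G_\mu$ if and only if, for every $\epsilon\ge0$ and event $E$, both $P(E)-e^\epsilon Q(E)$ and $Q(E)-e^\epsilon P(E)$ are at most $\delta_\mu(\epsilon):=\mathbb E(e^{\mu Z-\mu^2/2}-e^\epsilon)_+$.*
2. *This relation is symmetric and is preserved by post-processing. If $T(P,N)\ge G_a$ and $T(N,Q)\ge G_b$, then $T(P,Q)\ge G_{a+b}$.*
3. *A $\mu$-GDP mechanism is $\mu^2/2$-zCDP. A composition of $r$ mechanisms that are each $\mu$-GDP is $\sqrt r\mu$-GDP.*

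**Definition 2.4** (single-message protocol). *A local randomizer $R$ assigns to each input $x$ a distribution $R_x$ on an arbitrary message space. The $n$ users independently send $Y_i\sim R_{x_i}$. An arbitrary analyzer receives these messages in uniformly random order. Privacy refers to the shuffled list, and $\mu_n(R)$ is the least $\mu$ for which that list is $\mu$-GDP.*

For $\mathcal X\subset\mathbb R^d$, let $V_n(\mathcal X,\mu)$ be the infimum, over all such $\mu$-GDP protocols with output $\widehat S$, of
$$\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\Big\|\widehat S-\sum_i x_i\Big\|_2^2 .$$

## 3 MAIN RESULT

### 3.1 Arbitrary Randomizers: Privacy Analysis

Two kinds of output can expose a user. Too many messages may fall in a set that the other users rarely reach, or all messages may fall in a set that this user rarely reaches. The next definition has one term for each.

**Definition 3.1.** *For $0\le q<p\le1$, put*
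$$A_n(p,q)=\frac{\log\big(1+(\sqrt{p/q}-1)/\sqrt n\big)}{\sqrt{\log(e/p)}},\qquad B_n(p,q)=\frac{\log(p/q)}{\sqrt{n\log(1/p)}},$$
*where division by zero gives $\infty$. Let $\nu_n(R)$ be the supremum of $\max\{A_n,B_n\}(R_x\psi,R_z\psi)$ over inputs $x,z$ and tests with $R_x\psi>R_z\psi$. An empty supremum is $0$.*

Both terms decrease in $q$. Thus $\nu_n(R)$ depends only on the local trade-off curve $f_R=\inf_{x,z}T(R_x,R_z)$:
$$\nu_n(R)=\sup_{\alpha:\ f_R(\alpha)<1-\alpha}\ \max\{A_n,B_n\}\big(1-\alpha,\ f_R(\alpha)\big).$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge1$ and every local randomizer $R$:*

*(a) If $\nu_n(R)\le1/C$, then $\mu_n(R)\le C\nu_n(R)$.*

*(b) If the shuffled list is $\mu$-GDP, or only $\mu^2/2$-zCDP, with $\mu\le1$, then $\nu_n(R)\le7\mu$.*

*Consequently $\min\{1,\mu_n(R)\}\asymp\min\{1,\nu_n(R)\}$.*

Up to a constant in $\mu$, single-message GDP is therefore equivalent to a local $f$-DP condition. The theorem assumes no bounded likelihood ratio, common mixture component or finite alphabet.

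**Corollary 3.2.** *Let $R$ be $\epsilon_0$-DP, that is, $R_x\le e^{\epsilon_0}R_z$ for all $x,z$.*

*(a) $\min\{1,\mu_n(R)\}\le C\epsilon_0e^{\epsilon_0/2}/\sqrt n$. Binary randomized response attains this order whenever $\epsilon_0e^{\epsilon_0/2}\le\sqrt n$.*

*(b) If each user replaces the message by a blank with probability $\eta\in(0,1/2]$, the bound becomes $C\log(1/\eta)\,e^{\epsilon_0/2}/\sqrt n$.*

For large $\epsilon_0$, the factor $\epsilon_0$ is thus necessary in general, and a fixed small rate of blanks removes it.

We can also determine the parameters sought by Chen & Long. In the protocol $P^{\mathbb R}_{n,\lambda,r}$ of Cheu et al. (2019), each input is randomly rounded to a unary string of $r$ bits. Each bit is replaced by a fair coin with probability $\lambda/n$, and all bits are shuffled. The Boolean protocol is the case $r=1$.

**Corollary 3.3.** *For $1\le\lambda\le n/2$, the least GDP parameter $\mu$ of the shuffled bits in $P^{\mathbb R}_{n,\lambda,r}$ satisfies*
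$$\min\{1,\mu\}\asymp\min\big\{1,\ \sqrt{r/\lambda}\,\log(n/\lambda)\big\}.$$

Appendix B proves the theorem and both corollaries.

### 3.2 Boolean Sums: Optimal Error

We treat every fixed finite set $\mathcal X\subset\mathbb R^d$ with $k\ge2$ points. Put
$$\kappa(\mathcal X)=\max_{z\in\mathcal X}\sum_{x\in\mathcal X}\|x-z\|^2 .$$

> **Algorithm 1: Randomized response on $\mathcal X$, with $0<\lambda<n/k$**
>
> **User $i$:** with probability $k\lambda/n$ send a uniform element of $\mathcal X$. Otherwise send $x_i$.
>
> **Analyzer:** return $\big(\sum_iY_i-\lambda\sum_{x\in\mathcal X}x\big)/(1-k\lambda/n)$.

**Theorem 2.** *For fixed finite $\mathcal X$ and fixed $\mu>0$, as $n\to\infty$,*
$$V_n(\mathcal X,\mu)=(1+o(1))\,\kappa(\mathcal X)\,\frac{\log^2n}{2\mu^2}.$$
*Algorithm 1 attains this value. The lower bound also holds under $\mu^2/2$-zCDP.*

For Boolean sums $\kappa=1$, and for histograms with $k$ cells $\kappa=2(k-1)$. The proof is in Appendix C.

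### 3.3 Real Sums: Optimal Error

Now let $\mathcal X\subset\mathbb R^d$ be compact with diameter $1$. It may depend on $n$.

**Definition 3.4.** *For $0<\rho\le1$, let*
$$\Pi(\rho)=\sup\sum_i\log^2(er_i/\rho),$$
*where the supremum is over families of pairwise disjoint open balls $B(x_i,r_i)$ with $x_i\in\mathcal X$ and $\rho\le r_i\le1$.*

**Theorem 3.** *For $C_d/\sqrt n\le\mu\le1$, put*
$$F=\inf_{0<\rho\le1}\Big\{n\rho^2+\frac{\Pi(\rho)}{\mu^2}\Big\}.$$
*Then $F/1024\le V_n(\mathcal X,\mu)\le C_dF$. The lower bound also holds under $\mu^2/2$-zCDP. The upper bound is attained by an unbiased protocol with messages of at most $\log_2n+C_d$ bits.*

The protocol uses a data-independent noise measure $m$ of total mass $|m|$, as in the privacy blanket of Balle et al. (2019). Its new feature is that users occasionally report at coarser scales. An empty neighborhood of $x$ then gives only limited evidence that nobody holds $x$. Appendix D constructs $m$, the distributions $Q_{x,j}$ supported within $4e^j\rho$ of $x$, and a point $x^*$ near $x$ that corrects the bias.

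> **Algorithm 2: Multiscale protocol at resolution $\rho$**
>
> **User with input $x$:** with probability $|m|/(n+|m|)$ send a sample from $m/|m|$. Otherwise sample from the following mixture $Q_x$:
> - for $0\le j\le\lfloor\log(1/\rho)\rfloor$, use $Q_{x,j}$ with probability $e^{-3(j+1)}$;
> - with the remaining probability, round each coordinate of $x^*$ to $\rho\mathbb Z$ at random, without bias.
>
> **Analyzer:** return $(1+|m|/n)\sum_iY_i-\int y\,m(dy)$.

**Corollary 3.5.** *In the range of Theorem 3, the optimal errors have the following orders.*

| Input set | $V_n(\mathcal X,\mu)$ |
|---|---|
| $[0,1]$ | $n^{1/3}\mu^{-4/3}$ |
| $\{0,1/k,\dots,1\}$ with $1\le k^3\le n\mu^2$ | $k\mu^{-2}\log^2(en\mu^2/k^3)$ |
| $\{0\}\cup\{2^{-i}:i\ge0\}$ | $\mu^{-2}\log^3(en\mu^2)$ |
| ball of diameter $1$, fixed $d$ | $n^{d/(d+2)}\mu^{-4/(d+2)}$ |

## 4 CONCLUSION AND DISCUSSION

Whether shuffling one message gives Gaussian differential privacy can be read from the local trade-off function, up to a constant in $\mu$. The resulting error depends on the geometry of the inputs. Isolated inputs each cost a squared logarithm, while an interval costs none. These costs are specific to few messages: the pure protocols of Ghazi et al. (2023) send polylogarithmically many and achieve MSE $O(1/\mu^2)$ for fixed $\mu\le1$.

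We have not optimized the constant in Theorem 1(a), so it is not a numerical accountant. The upper constant in Theorem 3 depends on the dimension. Our lower bounds concern the standard model of Definition 2.4, with a common randomizer and no public coins.

## REFERENCES

H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201, 2024.

B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber. A unified approach to approximating resource allocation and scheduling. *JACM*, 2001.

A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. *SOSP*, 2017.

M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

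K. Chen, Q. Long. Distributed Gaussian differential privacy via shuffling.

A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

J. Dong, A. Roth, W. Su. Gaussian differential privacy. arXiv:1905.02383, 2019.

C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. *SODA*, 2019.

V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. *FOCS*, 2021.

V. Feldman, A. McMillan, K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. *SODA*, 2023. Corrected version, arXiv:2208.04591.

V. Feldman, M. Shenfeld. Privacy amplification by random allocation. 2025.

B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages. *ICML*, 2020.

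B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model. arXiv:2305.17634, 2023.

A. Girgis, D. Data, S. Diggavi, A. T. Suresh, P. Kairouz. On the Rényi differential privacy of the shuffle model. *CCS*, 2021.

A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026a.

A. Shvets. Minimax binary counting under shuffle privacy. arXiv:2603.10073, 2026b.

S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

C. Wang, B. Su, J. Ye, R. Shokri, W. Su. Unified enhancement of privacy bounds for mixture mechanisms via $f$-differential privacy. *NeurIPS*, 2023.

# Appendix

## A RARE EVENTS AND GAUSSIAN CURVES

The following estimates are standard.

**Claim A.1.** *Suppose $D_t(P\|Q)\le t\mu^2/2$ for all $t>1$. If $a=P(E)>0$ and $b=Q(E)$, then*
$$\log(a/b)\le\mu\sqrt{2\log(1/a)}+\mu^2/2.$$

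*Proof.* Data processing gives $a(a/b)^s\le e^{s(s+1)\mu^2/2}$ for $s>0$. Take logarithms, divide by $s$ and optimize. □

**Claim A.2.** *For $\epsilon\ge0$, we have $\delta_\mu(\epsilon)\ge\mu\,\varphi(2+\mu/2+\epsilon/\mu)$. For $\mu\le1$ this is at least $c\mu e^{-\epsilon^2/\mu^2}$.*

*Proof.* Put $u=1+\mu/2+\epsilon/\mu$. On $\{u\le Z\le u+1\}$, the integrand defining $\delta_\mu(\epsilon)$ is at least $e^{\epsilon+\mu}-e^\epsilon\ge\mu$. This event has probability at least $\varphi(u+1)$. □

**Claim A.3.** *For each $K\ge1$ there is $C_K$ with the following property. Let $U=dN/dP>0$ satisfy $P(|\log U|\ge u)\le Ke^{-u^2/\sigma^2}$ for all $u>0$, where $\sigma\le1/C_K$. Then $T(P,N)\ge G_{C_K\sigma}$.*

*Proof.* Integrating tails shows that $\mathbb E_P(U-e^\epsilon)_+$ and $\mathbb E_P(1-e^\epsilon U)_+$ are both at most
$$K\int_\epsilon^\infty e^{u-u^2/\sigma^2}du\le3K\sigma e^{-\epsilon^2/(2\sigma^2)}.$$
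Here we used $u\le u^2/(2\sigma^2)+1/2$ for $\sigma\le1$. Now apply Claim A.2 and Fact 2.3(1). □

## B PROOF OF THEOREM 1

We first prove part (b).

**Claim B.1.** *Suppose the shuffled list is $\mu^2/2$-zCDP, and let $p=R_x\psi>q=R_z\psi$. Then*
$$\log(p/q)\le\mu\sqrt{2n\log(1/p)}+\mu^2/2. \tag{1}$$
*If $\mu\le1$, then $B_n(p,q)\le4\mu$ and $A_n(p,q)\le7\mu$.*

*Proof.* Accept each message $y$ independently with probability $\psi(y)$, and count the acceptances. On $(x,\dots,x)$ all messages are accepted with probability $p^n$. On $(z,x,\dots,x)$ this probability is $p^{n-1}q$. Claim A.1 gives (1), and in particular $q>0$.

Put $\Lambda=n\log(1/p)$. If $\Lambda\ge\mu^2/16$, then (1) gives $B_n\le4\mu$. Otherwise use the $\chi^2$ divergence of the second count from the first:
$$\frac{(p-q)^2}{np(1-p)}\le e^{\mu^2}-1\le2\mu^2 .$$
It gives $p-q\le\mu\sqrt{2\Lambda}$. Since $p\ge15/16$, we get $q\ge1/2$, and hence $\log(p/q)\le2(p-q)\le4\mu\sqrt\Lambda$.

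If $p\le4q$, then $\sqrt{p/q}-1\le\log(p/q)$, so $A_n\le B_n$. Suppose instead that $p>4q$. Put $w=p/(nq)$ and $k=\lceil4/w\rceil\le n$. Let $a$ and $b$ be the probabilities of exactly $k$ acceptances on $(x,z,\dots,z)$ and $(z,\dots,z)$, respectively. Then
$$a\ge p\binom{n-1}{k-1}q^{k-1}(1-q)^{n-k}=kw\,b .$$

We have $\binom{n-1}{k-1}\ge(n/k)^{k-1}$ and $(1-q)^n\ge e^{-2nq}\ge e^{-k/2}$. If $k\ge2$, then $k\le8/w$, so $nq/k\ge p/8$. In all cases $a\ge(p/8)^ke^{-k/2}$, and so $\log(1/a)\le3k\log(e/p)$. Claim A.1 now yields
$$\frac{\log(kw)}{\sqrt k}\le3\mu\sqrt{\log(e/p)}.$$
If $k=1$, then $w\ge4$ and the left side is at least $\log(1+\sqrt w)$. If $k\ge2$, it is at least $\sqrt{w/8}\log4\ge0.49\log(1+\sqrt w)$. The numerator of $A_n$ is at most $\log(1+\sqrt w)$, which finishes the proof. □

For part (a), write $\nu=\nu_n(R)$ and assume it is below a small absolute constant. The case $\nu=0$ is trivial. Since $\nu$ is finite, the distributions $R_x$ are mutually absolutely continuous.

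Fix inputs $x',z_1,\dots,z_n$ and independent $Y_j\sim R_{z_j}$. Define
$$L_j=\frac{dR_{x'}}{dR_{z_j}}(Y_j),\qquad U=\frac1n\sum_jL_j .$$
Such averages are familiar from the analysis of constant datasets (Girgis et al., 2021) and random allocation (Feldman & Shenfeld, 2025). We show that $\log U$ has Gaussian tails at every level. Put
$$\xi_j=\frac{L_j-1}{n},\qquad D_j=\frac{|\sqrt{L_j}-1|}{\sqrt n},\qquad H_j=\log(1+D_j).$$
We omit the index when considering one term.

**Claim B.2.** *Under both $R_z$ and $R_{x'}$, we have $\mathbb P(H\ge t)\le2e\cdot e^{-t^2/\nu^2}$ for all $t>0$.*

*Proof.* Put $a=\sqrt n(e^t-1)$. The event is the union of $\{\sqrt L\ge1+a\}$ and $\{\sqrt L\le1-a\}$. For either set, if it is not null, let $p$ and $q$ be the larger and smaller of its two probabilities. Then $\sqrt{p/q}\ge1+a$. The inequality $A_n(p,q)\le\nu$ gives $t\le\nu\sqrt{\log(e/p)}$. □

**Claim B.3.** *Let either $W_j=-\xi_j$ for all $j$, or $W_j=\xi_j\mathbf 1\{D_j\le1\}$ for all $j$. Then for $s>0$,*
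$$\mathbb P\Big(\sum_jW_j\ge s\Big)\le\exp\big(-c\min\{s,s^2\}/\nu^2\big).$$

*Proof.* Put $\bar D=\min\{D,1\}$. Since $D\le He^H$ and $\bar D^2/4\le H^2/(4\log^22)\le0.53H^2$, Claim B.2 gives
$$\mathbb E\big[D^2e^{\bar D^2/(4\nu^2)}\big]\le C\nu^2$$
under both $R_z$ and $R_{x'}$. Also $n\xi^2=D^2(\sqrt L+1)^2\le2D^2(1+L)$. Hence, under $R_z$,
$$\mathbb E\big[\xi^2e^{\bar D^2/(4\nu^2)}\big]\le C\nu^2/n. \tag{2}$$

On $\{D>1\}$ we have $L>n$ and $\xi>0$. Thus, for both choices of $W$,
$$\mathbb EW\le0,\qquad |W|\le|\xi|,\qquad W_+\le\bar D^2+2\bar D/\sqrt n .$$
For $0\le\theta\le1/(8\nu^2)$ it follows that
$$\theta W_+\le\frac{\bar D^2}{4\nu^2}+\frac{8\theta^2\nu^2}{n}.$$
Using $e^y\le1+y+y^2e^{y_+}$ and (2), we obtain
$$\mathbb Ee^{\theta W}\le1+C\frac{\theta^2\nu^2}{n}e^{8\theta^2\nu^2/n}\le e^{C'\theta^2\nu^2/n}.$$
Multiply over $j$ and apply Markov's inequality with $\theta=c\min\{s,1\}/\nu^2$. □

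**Claim B.4.** *For all $u>0$, we have $\mathbb P(|\log U|\ge u)\le Ce^{-cu^2/\nu^2}$.*

*Proof.* **Upper tail.** Put $s=(e^u-1)/2$, so that $\min\{s,s^2\}\ge u^2/4$. Let $I=\{j:D_j>1\}$. By Claim B.3 it suffices to bound the probability that $\sum_{j\in I}\xi_j\ge s$.

Since $L_j>n$ for $j\in I$, Claim B.2 under $R_{x'}$ gives
$$\mathbb P(j\in I,\ H_j\ge t)\le\frac{2e}{n}e^{-t^2/\nu^2}. \tag{3}$$
Take $t=\log2$ and use a union bound over subsets of indices. For small $\nu$, this gives $\mathbb P(|I|\ge k)\le e^{-k/(4\nu^2)}$ for all $k\ge1$.

We have $1+\xi_j\le e^{2H_j}$. Therefore $\sum_{j\in I}\xi_j\ge s$ implies
$$|I|\max_{j\in I}e^{2H_j}\ge1+s\ge e^{u/2}.$$
So either some $j\in I$ has $H_j\ge u/8$, or $|I|\ge e^{u/4}\ge u^2/16$. Inequality (3) bounds the first event, and the bound on $|I|$ handles the second.

**Lower tail.** For $u\le3$, apply Claim B.3 with $s=1-e^{-u}\ge u/4$. For $u>3$, put $\theta=e^u/(n\nu^2)$ and consider the test $\psi=e^{-\theta L}$ on one message. Let
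$$p=R_z\psi,\qquad q=R_{x'}\psi,\qquad v=\nu\sqrt{n\log(1/p)} .$$
Under the probability measure $\psi R_z/p$, the mean of $L$ is $q/p$ and the mean of $e^{\theta L}$ is $1/p$. Jensen's inequality gives $\theta q/p\le\log(1/p)$, that is, $p/q\ge e^u/v^2$.

On the other hand $p/q\le e^v$. This is trivial if $p\le q$, and otherwise it is the inequality $B_n(p,q)\le\nu$. Hence $e^u\le v^2e^v\le e^{2v}$, which gives $p\le e^{-u^2/(4n\nu^2)}$. This holds for every index $j$, so
$$\mathbb P(U\le e^{-u})\le e^{\theta ne^{-u}}\prod_j\mathbb Ee^{-\theta L_j}\le e^{(1-u^2/4)/\nu^2}\le e^{-u^2/(8\nu^2)}.\qquad\square$$

*Proof of Theorem 1.* Part (b) is Claim B.1. For part (a), let $X=(z_1,\dots,z_n)$, and obtain $X'$ by replacing $z_1$ with $x'$. Write $M(X)$ for the law of the shuffled list.

Delete a uniformly random entry from $(x',z_1,\dots,z_n)$ and run the protocol on the rest. Call the resulting law $N$. Shuffling maps $P=\bigotimes_jR_{z_j}$ to $M(X)$, and it maps $\widetilde UP$ to $N$, where
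$$\widetilde U=\frac{1+nU}{n+1}.$$
Since $|\log\widetilde U|\le|\log U|$, Claims B.4 and A.3 give $T(M(X),N)\ge G_{C\nu}$.

Starting from $X'$ and adjoining $z_1$ produces the same law $N$. Thus $T(M(X'),N)\ge G_{C\nu}$ as well, and Fact 2.3(2) finishes the proof. □

*Proof of Corollary 3.2.* Clearly $A_n\le(e^{\epsilon_0/2}-1)/\sqrt n$. Put $\ell=\log(p/q)\le\epsilon_0$. The inequality $1-q\le e^{\epsilon_0}(1-p)$ gives
$$\frac1p\ge1+\frac{1-e^{-\ell}}{e^{\epsilon_0}-1}.$$
The last fraction is at most $1$, so
$$nB_n^2\le2(e^{\epsilon_0}-1)\frac{\ell^2}{1-e^{-\ell}}\le2\epsilon_0^2e^{\epsilon_0}. \tag{4}$$
For binary randomized response, $p=1/(1+e^{-\epsilon_0})$ and $q=1-p$ give $nB_n^2\ge\epsilon_0^2e^{\epsilon_0}$. This proves (a).

Adding blanks preserves $\epsilon_0$-DP, so (a) implies (b) when $\eta<e^{-\epsilon_0/2}$. Assume $\eta\ge e^{-\epsilon_0/2}$. If a test has value at least $1/2$ at the blank, then $\ell\le\log(2/\eta)$, and the first inequality of (4) suffices. Otherwise $1-p\ge\eta/2$, and $nB_n^2\le2\epsilon_0^2/\eta\le Ce^{\epsilon_0}$. □

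*Proof of Corollary 3.3.* Each bit undergoes randomized response with $e^{\epsilon_0}=(2n-\lambda)/\lambda$. For the upper bound, condition on the unary encodings, coupled to agree for the unchanged users. Shuffle each bit position separately, apply Corollary 3.2(a), and compose. Merging the lists and averaging over the encodings preserve the guarantee, by Fact 2.3.

For the lower bound, consider the event that all $nr$ bits are zero. On the zero dataset its probability is at least $e^{-r\lambda}$. Changing one input to $1$ divides this probability by $e^{r\epsilon_0}$. For $\mu\le1$, Claim A.1 gives $r\epsilon_0\le2\mu\sqrt{r\lambda}$. □

## C PROOF OF THEOREM 2

The reduction from an arbitrary analyzer to a decoder of single messages follows Balle et al. (2019).

**Claim C.1.** *Suppose a protocol has MSE at most $V>0$, and let $S\subset\mathcal X$ be finite. For any random $X\in S$ and $Y\sim R_X$,*
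$$\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le V/n.$$
*Moreover, some function $g$ satisfies $\mathbb E_{R_x}\|g(Y)-x\|^2\le2V/n$ for every $x\in S$.*

*Proof.* Give the users independent copies of $X$. Their inputs remain independent given the unshuffled messages. Thus even an analyzer that sees those messages has Bayes risk $n\,\mathbb E\|X-\mathbb E[X\mid Y]\|^2$.

The vectors in $\mathbb R^S$ that dominate the risk vector of some $g$ form a convex set. If this set missed $\{v:v_x<2V/n\text{ for all }x\}$, a separating hyperplane would give a prior with Bayes risk at least $2V/n$. This contradicts the first assertion. □

*Proof of the lower bound.* We may assume $V=O(\log^2n)$. Fix a prior $\pi$ with full support on $\mathcal X$, and fix $\eta\in(0,1/2)$. Let $w_x(y)$ be the posterior probability of $x$. The sets $E_x=\{w_x\ge1-\eta\}$ are disjoint.

For each $x$, the posterior variance satisfies
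$$\tfrac12\sum_{a,b}w_aw_b\|a-b\|^2\ \ge\ w_x\sum_zw_z\|x-z\|^2. \tag{5}$$
On $E_x^c$ the right side is at least $w_x\eta\Delta^2$, where $\Delta$ is the minimum distance in $\mathcal X$. Integrating and using Claim C.1 gives
$$R_x(E_x^c)=O(\log^2n/n).$$
In particular $R_z(E_x)\le R_z(E_z^c)\to0$ for $z\ne x$. Apply (1) with $p=R_z(E_x^c)$ and $q=R_x(E_x^c)$. Since $\log(p/q)\ge(1-o(1))\log n$, we obtain
$$nR_z(E_x)\ge(1-o(1))\frac{\log^2n}{2\mu^2}.$$

Now integrate (5) over $E_x$ and sum over $x$:
$$V\ge(1-\eta)\sum_{z,x}\pi_z\,nR_z(E_x)\|x-z\|^2\ge(1-\eta-o(1))\frac{\log^2n}{2\mu^2}\sum_{z,x}\pi_z\|x-z\|^2 .$$
After taking $n\to\infty$, let $\eta\to0$ and let $\pi$ concentrate on a point that attains $\kappa(\mathcal X)$. □

*Proof of the upper bound.* Fix $\eta>0$ and run Algorithm 1 with $\lambda=(1+\eta)\log^2n/(2\mu^2)$. It is unbiased, and its MSE is at most $\lambda\kappa(\mathcal X)/(1-k\lambda/n)^2$. It remains to show that it is $\mu$-GDP for large $n$.

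We use the usual blanket argument. Let the first input change from $x$ to $x'$, and let $\delta(\epsilon)$ be the largest difference in Fact 2.3(1). If the first user randomizes, the two output laws agree, so we may assume that user is truthful.

Let $N_1$ and $N_2$ count the other users who randomize and draw $x$ and $x'$, respectively. Reveal the union of these two groups, and all messages from the remaining unchanged users. The observation that is left is $(N_1+1,N_2)$ or $(N_1,N_2+1)$, and its likelihood ratio at $(a,b)$ is $a/b$. Hence
$$\delta(\epsilon)\le\mathbb E\Big(1-\frac{e^\epsilon N_2}{N_1+1}\Big)_+ .$$

Since $N_1/\lambda$ and $N_2/\lambda$ tend to $1$ in probability, $\delta(0)\to0$. For fixed $\theta\in(0,1)$, put $\epsilon_1=2\log(1/\theta)$. Then
$$\delta(\epsilon_1)\le\mathbb Ee^{\theta(N_1+1)-N_2/\theta}\le\exp\Big(\theta-\frac{n-1}{n}\lambda\big(2-e^\theta-e^{-1/\theta}\big)\Big).$$
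Choose $\theta$ so small that this is at most $\exp(-(1+\eta/2)\log^2n/(2\mu^2))$ for large $n$. Claim A.2 then gives $\delta(\epsilon_1)\le\delta_\mu(\log n)$ for large $n$. The following ranges cover all $\epsilon\ge0$.

- If $\epsilon\le\epsilon_1$, then $\delta(\epsilon)\le\delta(0)\le\delta_\mu(\epsilon_1)\le\delta_\mu(\epsilon)$.
- If $\epsilon_1\le\epsilon\le\log n$, then $\delta(\epsilon)\le\delta(\epsilon_1)\le\delta_\mu(\log n)\le\delta_\mu(\epsilon)$.
- If $\epsilon\ge\log n$, then $\delta(\epsilon)=0$, because the local likelihood ratios are at most $n$.

Fact 2.3(1) completes the proof. □

## D PROOF OF THEOREM 3

*Proof of the lower bound.* Suppose the MSE is at most $V>0$. Put $v=2V/n$ and $\rho=16\sqrt v$, so that $n\rho^2=512V$. Since $\Pi(1)=1$ and $n\mu^2\ge1$, we have $F\le2n$. This settles the case $\rho>1$.

Let $\rho\le1$. Take a family of balls as in Definition 3.4, which is necessarily finite, and two points $z_0,z_1\in\mathcal X$ at distance $1$. Claim C.1 gives a decoder $g$ with squared error at most $v$ at all the centers and at $z_0,z_1$.

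The sets $E_i=\{y:\|g(y)-x_i\|<r_i/4\}$ are disjoint, and Markov's inequality gives
$$R_{x_i}(E_i^c)\le\frac{\rho^2}{16r_i^2}.$$
Choose $z(i)\in\{z_0,z_1\}$ at distance at least $1/2$ from $x_i$, and put $\beta_i=R_{z(i)}(E_i)$. On $E_i$ we have $\|g-z(i)\|>1/4$. Therefore $\beta_i\le16v\le1/16$ and $\sum_i\beta_i\le32v$.

Apply the bound $B_n\le4\mu$ of Claim B.1 to the event $E_i^c$:
$$2\log(er_i/\rho)\le\log\frac{1-\beta_i}{R_{x_i}(E_i^c)}\le4\mu\sqrt{2n\beta_i}.$$
Squaring and summing gives $\Pi(\rho)\le512\mu^2V$. Hence $F\le1024V$. □

For the upper bound we need a noise measure whose mass is controlled by packings. We construct it by the local ratio method (Bar-Noy et al., 2001).

**Claim D.1.** *Let $B(x_i,r_i)$ be finitely many open balls with weights $w_i>0$. There is a measure $m_0$ on their centers such that $m_0(B(x_i,2r_i))\ge w_i$ for all $i$, and $|m_0|$ is at most the total weight of some pairwise disjoint subfamily.*

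*Proof.* Order the balls by nondecreasing radius, and write $j\sim i$ when balls $j$ and $i$ intersect. Define
$$a_i=\Big(w_i-\sum_{j<i,\ j\sim i}a_j\Big)_+ ,$$
and let $m_0$ place mass $a_i$ at $x_i$ for each $i$. If $j\le i$ and $j\sim i$, then $x_j\in B(x_i,2r_i)$. This proves the first assertion.

Scan the indices with $a_i>0$ in reverse order. Select a ball whenever it is disjoint from all those already selected. Every $j$ with $a_j>0$ then satisfies $j\le i$ and $j\sim i$ for some selected $i$. For selected $i$ we have $w_i=\sum_{j\le i,\ j\sim i}a_j$. Summing proves the second assertion. □

*Proof of the upper bound.* **Resolution.** Put $s=c_d\mu$, where $c_d\le1$ is chosen at the end. No constant in the privacy analysis depends on this choice. The assumed range of $\mu$ ensures $ns^2\ge1$. Write
$$F_s(\rho)=n\rho^2+\Pi(\rho)/s^2,\qquad \rho_0=(ns^2)^{-1/(d+2)}.$$

Since $\log^2(et)\le Ct^d$ for $t\ge1$, comparison of volumes gives $\Pi(\rho)\le C_d\rho^{-d}$. Thus $F_s(\rho_0)\le C_dn\rho_0^2$, whereas $F_s(\rho)\ge n\rho_0^2$ for $\rho\ge\rho_0$. We can therefore fix $\rho\le\rho_0$ with
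$$F_s(\rho)\le C_d\inf F_s\qquad\text{and}\qquad F_s(\rho)\le C_dn .$$
With $J=\lfloor\log(1/\rho)\rfloor$, this choice also gives
$$\log(1+ns^2)\le C_d(J+1). \tag{6}$$

**Noise measure.** Let $\mathcal N\subset\mathcal X$ be a maximal set with pairwise distances at least $2\rho$. Then $|\mathcal N|\le\Pi(\rho)$. Apply Claim D.1 to the balls $B(\bar x,e^j\rho)$ for $\bar x\in\mathcal N$ and $0\le j\le J$, with weights $(j+1)^2$. We obtain $m_0$ with $|m_0|\le\Pi(\rho)$.

Let $m_1$ be counting measure on the points of $\rho\mathbb Z^d$ within $(3+\sqrt d)\rho$ of $\mathcal N$. Set
$$m=(m_0+m_1)/s^2,\qquad\text{so that}\qquad |m|\le C_d\Pi(\rho)/s^2\le C_dn .$$
The support of $m$ is the message alphabet, and it has at most $C_dn$ points.

**Randomizer.** Given $x$, choose $\bar x\in\mathcal N$ within $2\rho$ of $x$. Let $Q_{x,j}$ be the normalized restriction of $m_0$ to $B(\bar x,2e^j\rho)$. It is supported within $4e^j\rho$ of $x$, and
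$$Q_{x,j}\le m_0/(j+1)^2. \tag{7}$$

The weights $e^{-3(j+1)}$ sum to less than $0.06$, and $\sum_je^{-3(j+1)}4e^j\rho<\rho/4$. Hence there is $x^*$ within $\rho$ of $x$ for which the mixture $Q_x$ in Algorithm 2 has mean exactly $x$. The law of the rounded point is dominated by $m_1$. Consequently
$$Q_x\le s^2m,\qquad \mathbb E_{Q_x}\|Y-x\|^2\le C_d\rho^2,\qquad R_x=\frac{nQ_x+m}{n+|m|}.$$

**Accuracy.** The analyzer is unbiased, and $m$ is supported within distance $C_d$ of every input. Since $|m|\le C_dn$, the MSE is at most
$$C_d(n\rho^2+|m|)\le C_d\inf F_s\le C_dc_d^{-2}F .$$

**Privacy.** Let $p=R_z\psi>q=R_x\psi$. The form of $R$ gives
$$p/q\le\min\{1+ns^2,\ 1/Q_x\psi\}. \tag{8}$$
The first bound implies $A_n(p,q)\le s$.

To bound $B_n$, define $t\ge0$ by $t^2=s^2\int(1-\psi)\,dm$. Then $Q_x\psi\ge1-t^2$, so (8) forces $t>0$. Also
$$n\log(1/p)\ge n(1-p)\ge\frac{n}{n+|m|}\cdot\frac{t^2}{s^2}\ge\frac{t^2}{C_ds^2}.$$
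It therefore suffices to show $\log(p/q)\le C_dt$. There are three cases.

- If $t^2\le1/2$, then (8) gives $\log(p/q)\le-\log(1-t^2)\le2t$.
- If $1/2<t^2\le(J+1)^2/2$, take $j+1=\lceil\sqrt2\,t\rceil$. By (7), $Q_{x,j}\psi\ge1/2$. Thus $Q_x\psi\ge e^{-3(j+1)}/2$, and (8) gives $\log(p/q)\le Ct$.
- If $t^2>(J+1)^2/2$, use (6) and the first bound in (8).

We conclude that $\nu_n(R)\le C_ds$. For small enough $c_d$, Theorem 1(a) shows that the protocol is $\mu$-GDP. □

*Proof of Corollary 3.5.* For the interval and the ball, $\Pi(\rho)$ has order $\rho^{-d}$, by the volume bound above and a packing with equal radii.

For the grid and $\rho\le1/(2k)$, we have $\Pi(\rho)\asymp k\log^2(e/(k\rho))$. Balls of radius $1/(2k)$ give the lower bound. For the upper bound, a packing has at most $k+1$ balls, their radii sum to at most $3/2$, and
$$\log^2(er_i/\rho)\le2\log^2(e/(k\rho))+2kr_i .$$
For $\rho>1/(2k)$, the term $n\rho^2$ alone is at least a constant times the stated rate.

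For the geometric sequence, a packing has $O(\log(e/\rho))$ balls, each contributing at most $\log^2(e/\rho)$. The disjoint balls $B(2^{-i},2^{-i}/4)$ give a matching lower bound, so $\Pi(\rho)\asymp\log^3(e/\rho)$.

Minimizing over $\rho$ in each case gives the table. □
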